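# Logarithmic Limits of Sensitivity Bounds for Multivariate Convex Piecewise-Affine Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an objective function on a polytope in $\mathbb R^n$ is approximated within $\Delta$ by a convex PieceWise-Affine (PWA) function whose cells have diameter at most $d$ and whose gradient jumps by at least $c$ between touching cells. A recent sensitivity bound places the two minimizers within $d+O(\Delta/c)$ of each other. We show that for $n\ge2$ these data guarantee no radius below the diameter of the polytope. We then determine what an additional Lipschitz constant $L$ guarantees. With $K=Ld/(c\chi)$, the largest error that ensures a radius $\chi$ is $\exp(-(\pi/2+o(1))K)$ in the plane. In every dimension $n\ge3$ it is $\exp(-(\pi^2/8+o(1))K^2)$, provided the PWA minimizer keeps a small fixed distance from the boundary. The limits are $L\to\infty$ followed by $\chi/d\to\infty$. For boundary minimizers and $n\ge3$, the exponent remains of order $K^2$, with a factor depending on the shape of the polytope that cannot be removed.

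**Index Terms.** Perturbation Analysis, Piecewise-Affine Functions, Confidence Radius, Convexity Modulus, Lower Bounds

## I. Introduction

Replacing the objective of a Nonlinear Program (NLP) by a PWA function reduces it to linear programs, one for each convex segment of a Max-Min-Plus-Scaling (MMPS) representation [2]. To use the resulting minimizer $x^*$, one needs a confidence radius, that is, a bound on its distance to a minimizer $\hat x^*$ of the original objective.

Such bounds are classical for quadratic programs [3], and Phu [4] expressed them through a convexity modulus for general convex functions. Hoffman-type error bounds [5], [6] apply to PWA functions, with constants that depend on the individual function. Gharavi, Liu, De Schutter and Baldi [1, Thm. 3] proposed the explicit bound

$$\|\hat x^*-x^*\|\le d+2\Delta/c_1. \tag{1}$$

Here $\Delta$ is the approximation error, $d$ is the largest cell diameter, and $c_1$ is half the smallest gradient difference between the largest cell and a cell touching it. For $n>1$ we measure this difference in the Euclidean norm. They state (1) in every dimension and leave its conservatism as a question.

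Assume that *all* gradient jumps between touching cells are at least $c$, so that $c_1\ge c/2$. For $n=1$, the slope is at least $c$ beyond distance $d$ from $x^*$, which gives the radius $d+2\Delta/c$. For $n\ge2$, a segment can cross every cell boundary at a grazing angle, and we show that (1) fails. Once a Lipschitz constant $L$ is added to the data, the best possible radius is

$$\chi\approx\frac{\pi}{2}\,\frac{Ld}{c\,\ln(1/\Delta)}\quad(n=2),\qquad \chi\approx\frac{\pi}{\sqrt8}\,\frac{Ld}{c\sqrt{\ln(1/\Delta)}}\quad(n\ge3).$$

Theorem 2 gives the precise meaning: the constants are sharp as $L\to\infty$ and then $\chi/d\to\infty$, and the second formula assumes that $x^*$ stays away from the boundary. The guarantee itself is explicit and non-asymptotic for all $\chi\ge7d$.

The closest analytic results concern the Monge–Ampère inequality $\det\nabla^2f\ge1$. Alexandrov [7] and Heinz [8] showed that it forces strict convexity in the plane, while Pogorelov's example shows that it does not for $n\ge3$ (see [10]). Jabin, Mellet and Molina-Fructuoso [9] proved a logarithmic estimate for planar transport potentials that allows PWA functions. They assume bounds on the mass of gradients in rectangles, whereas we only separate the gradients of touching cells. Under our hypothesis an estimate survives in every dimension, and it changes order exactly once between $n=2$ and higher dimensions. We borrow two ideas: the use of partial Legendre variables from planar Monge–Ampère theory, and the approximation of a convex function by supporting planes along a net, as in [11].

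Section II fixes the function class and Section III formulates the problem. Section IV proves the guarantee and constructs matching examples. Section V gives a numerical counterexample to (1) and studies active constraints, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm and $\mathbb B(x,r)$ is a closed ball. The polytope $\mathcal X\subset\mathbb R^n$ has diameter $D$ and inradius $r_{\mathcal X}>0$. We write points as $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$.

## II. Preliminaries

### A. Convex PWA Functions

Let $f=\max_q\ell_q$ be the maximum of finitely many distinct affine *pieces* with gradients $a_q$. A piece is *active* where it equals $f$, and its *cell* is $\mathcal C_q=\{x\in\mathcal X:\ell_q(x)=f(x)\}$. Deleting the pieces whose cells have empty interior changes neither $f$ on $\mathcal X$ nor the other cells, and we always do so.

**Definition 1** (Admissible function). The function $f$ is *$(d,c,L)$-admissible* on $\mathcal X$ if

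1. every cell has diameter at most $d$,
2. $\|a_i-a_j\|\ge c$ whenever $i\ne j$ and $\mathcal C_i\cap\mathcal C_j\neq\emptyset$, and
3. $\|a_q\|\le L$ for all $q$.

Our guarantee applies to any admissible convex segment of an MMPS function, on a polytope where that segment is active. Our examples need only one segment.

### B. Convexity Modulus

The convexity modulus of [4] is

$$h_1(\gamma)=\inf_{v,w\in\mathcal X,\ \|v-w\|=\gamma}\ \frac{f(v)+f(w)}2-f\Big(\frac{v+w}2\Big).$$

The bound (1) is derived in [1] from a linear lower estimate of $h_1$. We estimate the distance between minimizers directly and return to $h_1$ in Section V.

## III. Worst-Case PWA Approximation of NLPs

Consider the NLP $\min_{\mathcal X}F$ with $F$ continuous, and fix $c,d>0$.

**Definition 2** (Tolerance). For $r\ge0$, the tolerance $\Delta_r(\chi,L)$ is the infimum of $\sup_{\mathcal X}|F-f|$ over all $F$ and all $(d,c,L)$-admissible $f$ that have minimizers $\hat x^*$ and $x^*$, respectively, with

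$$\|\hat x^*-x^*\|\ge\chi,\qquad \mathbb B(x^*,r)\subseteq\mathcal X .$$

Thus every smaller error guarantees a distance below $\chi$, and no larger error does. The choice $r=0$ places no restriction on $x^*$.

**Lemma 1.** Let $f$ be convex and PWA, and let $\hat x\in\mathcal X$. There is an $F$ minimized at $\hat x$ with $\sup_{\mathcal X}|F-f|\le\Delta$ if and only if $f(\hat x)\le\min_{\mathcal X}f+2\Delta$. In that case $F$ can be taken convex.

*Proof.* Necessity follows from $f(\hat x)-\Delta\le F(\hat x)\le F(x^*)\le f(x^*)+\Delta$. For sufficiency, take $F=\max\{f,f(\hat x)\}-\Delta$. ∎

## IV. Theoretical Analysis

We first bound the tolerance from below (Theorem 1) and then from above (Propositions 1 and 2). The main result, Theorem 2, combines the two.

### A. A Guaranteed Radius

For $\chi\ge7d$, put

$$\eta=\frac{\pi d}{2(\chi-5d)}\le\frac\pi4,\qquad G=1+\frac{\eta^2}2<\frac32,\qquad J=[d,\chi-d].$$

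**Lemma 2.** If $x\in\mathcal X$ satisfies $\ell_i(x)\ge\ell_j(x)$ for every $j$ with $\mathcal C_j\cap\mathcal C_i\ne\emptyset$, then $x\in\mathcal C_i$.

*Proof.* Otherwise, follow a segment from a point of $\mathcal C_i$ to $x$, and let $z$ be its last point in $\mathcal C_i$. Some $\ell_j$ exceeds $\ell_i$ at points of $(z,x]$ arbitrarily close to $z$. Then $z\in\mathcal C_i\cap\mathcal C_j$ and $\ell_j(x)>\ell_i(x)$, a contradiction. ∎

**Lemma 3.** There is a continuous concave $\theta:J\to[0,1]$ that vanishes exactly at the ends of $J$, has $\theta(\chi/2)=1$, and satisfies the following. If $t_-<t<t_+$ lie in $J$ and $t_+-t_-\le d$, then the affine interpolant of $\theta$ at $t_\pm$ exceeds $\theta(t)/G$ at $t$.

*Proof.* Let $\omega=\pi/(\chi-4d)$ and $s=\omega|t-\chi/2|$. Define $\theta=\omega d+\cos s$ for $s\le\pi/2$, and $\theta=\omega d+\pi/2-s$ otherwise. This function vanishes at the ends of $J$, is $\omega$-Lipschitz, and satisfies

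$$-\theta''=\omega^2\max\{\theta-\omega d,0\}.$$

Hence $0\le-\theta''\le\omega^2\theta(t)$ throughout $[t_-,t_+]$, and the interpolant is at least $(1-\omega^2d^2/8)\theta(t)$ at $t$.

The inequality $(1-\omega^2d^2/8)G>1$ is equivalent to $8/(\omega d)^2-2/\eta^2>1$. The left side of the latter equals $8(2\chi/d-9)/\pi^2\ge40/\pi^2$. Finally, divide $\theta$ by its maximum. ∎

**Theorem 1.** Let $n\ge2$ and $\chi\ge7d$, and let $f$ be $(d,c,L)$-admissible with minimizer $x^*$. Suppose that $\mathbb B(x_0,r)\subseteq\mathcal X$, where $0<r\le d$ and $\|x_0-x^*\|\le\min\{\kappa r,d\}$ for some $\kappa\ge0$. Put

$$E=\frac{\eta L}{c}\quad(n=2),\qquad E=\frac{1+2\kappa}{2}\Big(\frac{\eta L}{c}\Big)^2\quad(n\ge3).$$

If

$$\sup_{\mathcal X}|F-f|\le\Delta:=\frac{crd}{50\chi}\,\frac{e^{-E}}{(1+E)^2},\tag{2}$$

then every minimizer $\hat x^*$ of $F$ satisfies $\|\hat x^*-x^*\|<\chi$.

*Proof.* Suppose not. We will find a cell of diameter greater than $d$.

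Choose coordinates and an additive constant so that $x^*=0$, $f(0)=0$, and $\hat x^*$ lies on the positive $t$-axis. By Lemma 1 and convexity, $0\le f(t,0)\le2\Delta$ on $[0,\chi]$. Let $\varepsilon=3\Delta$ and $x_0=(t_0,y_0)$, and write

$$\ell_q(t,y)=\varepsilon+p_q\cdot y-w_q(t).$$

Each $w_q$ is affine and positive on $[0,\chi]$, so

$$|w_q'|\le w_q(t)/d\qquad(t\in J).\tag{3}$$

Since $\chi>d$, at least two cells touch, and therefore $L\ge c/2$.

*Step 1: a weight on the gradients.* Let $c_0^2=c^2E/(1+E)$ and

$$Y=\Big\{sy':\ 0\le s\le\frac{2(1+E)}{Lr},\ \ y'\in\mathbb B(y_0,r),\ \ \|sy'\|\le\frac{2(1+E)}L\Big\}.$$

We construct a positive convex function $\Psi$ on $\mathbb R^{n-1}$ with $\Psi(0)=1$ and $\nabla\Psi(0)\in Y$. For every $\|p\|\le L$ it will satisfy $\Psi(p)\le e^{1+E}$, and there will be $u(p)\in Y$ with

$$\Psi(p+v)\ge\Psi(p)\,\big(G+u(p)\cdot v\big)\qquad\text{whenever }\|v\|\ge c_0.\tag{4}$$

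For $n\ge3$, let $\mu=\eta^2/(2c_0^2)$, so that $\mu L^2(1+2\kappa)=1+E$. Take

$$\Psi(p)=\exp\Big(\mu\|p\|^2+\frac{2\mu L}r\,y_0\cdot p\Big),\qquad u(p)=\frac{2\mu L}r\Big(y_0+\frac{rp}L\Big).$$

Then $\Psi(p+v)/\Psi(p)=\exp(\mu\|v\|^2+u(p)\cdot v)$, which gives (4). The other properties follow from $\|y_0\|\le\kappa r$.

For $n=2$, orient the $y$-axis so that $y_0\ge0$. Then $Y\supseteq[0,2(1+E)/L]$. Let $\mu=\eta/c_0\le(1+E)/L$, and take $\Psi(p)=e^{\mu p}$ and $u=\sinh(\eta)/c_0\le2\mu$. Outside $(-c_0,c_0)$, the function $e^{\mu v}$ lies above its secant $\cosh\eta+uv$, which gives (4).

*Step 2: feasible points.* Put

$$W=\varepsilon e^{1+E}\le\frac{crd}{6\chi(1+E)^2}.$$

We claim that $(t,\lambda u)\in\mathcal X$ for all $t\in J$, $\lambda\in[0,W]$ and $u\in Y$. Indeed, $\lambda u=sy'$ with $y'\in\mathbb B(y_0,r)$ and

$$0\le s\le\frac{4W(1+E)}{cr}\le\frac{2d}{3\chi}\le\frac d{\chi+d}.$$

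Since $|t_0|\le d$, the number $t'=(t-st_0)/(1-s)$ lies in $[0,\chi]$. Thus $(t,sy')=s(t_0,y')+(1-s)(t',0)\in\mathcal X$.

*Step 3: an extremal piece.* Let $A>0$ be the minimum of $w_q(t)/(\theta(t)\Psi(p_q))$ over all $q$ and all $t$ in the interior of $J$. It is attained, say at $(i,t_1)$, because the ratios tend to infinity at the ends of $J$.

If $\ell_q$ is active at the feasible point $(\chi/2,\varepsilon\nabla\Psi(0))$, then $f\ge0$ gives

$$w_q(\chi/2)\le\varepsilon\big(1+\nabla\Psi(0)\cdot p_q\big)\le\varepsilon\Psi(p_q).$$

Hence $A\le\varepsilon$, and $\lambda(t):=A\Psi(p_i)\theta(t)$ takes values in $[0,W]$.

The concave function $G\lambda-w_i$ is positive at $t_1$ and negative at the ends of $J$. It is therefore nonnegative on an interval $[t_-,t_+]$ and zero at $t_\pm$. If $t_+-t_-\le d$, Lemma 3 gives $w_i(t_1)>\lambda(t_1)$, although these two numbers are equal. So $t_+-t_->d$.

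*Step 4: its cell is too long.* Fix $t\in[t_-,t_+]$, and let $u=u(p_i)$ and $x=(t,\lambda(t)u)\in\mathcal X$. Let $\mathcal C_j$ be another cell touching $\mathcal C_i$, and put $v=p_j-p_i$. Omitting the argument $t$, we have

$$\ell_i(x)-\ell_j(x)=w_j-w_i-\lambda\,u\cdot v.$$

If $\|v\|\ge c_0$, then (4) yields

$$w_j\ge A\theta\Psi(p_j)\ge\lambda(G+u\cdot v)\ge w_i+\lambda\,u\cdot v.$$

If $\|v\|<c_0$, admissibility forces $|w_j'-w_i'|\ge c/\sqrt{1+E}$, so $w_i+w_j\ge cd/\sqrt{1+E}$ by (3). On the other hand, $\|v\|\le2L$ and $r\le\chi/7$ give

$$2w_i+\lambda\,u\cdot v\le3W+4W(1+E)\le\frac{cd}{6(1+E)}.$$

In both cases $\ell_i(x)\ge\ell_j(x)$, so $x\in\mathcal C_i$ by Lemma 2. Therefore $\operatorname{diam}\mathcal C_i\ge t_+-t_->d$, a contradiction. ∎

### B. Flat Valleys

Fix $n\ge2$ and $d\le\chi<D$, and put

$$m=\lfloor\chi/d\rfloor+1,\qquad h=\frac\pi{2(m+1)}\ge\frac{\pi d}{2(\chi+2d)}.\tag{5}$$

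Choose $\rho\in(0,d/2)$ so small that $\gamma:=\chi+3\rho\le m(d-\rho)$ and, in suitable coordinates,

$$Z:=[-\gamma/2,\gamma/2]\times\mathbb B(0,\rho)\subseteq\mathcal X.$$

This is possible because the interior of $\mathcal X$ contains a segment longer than $\chi$. Let $b=(d-\rho)/2$, so that $|t|\le mb$ on $Z$. Implicit constants below may depend on these fixed data.

For each integer $|l|\le m$, let $T_l$ be the affine function of $t$ with

$$T_l((l\pm1)b)=\cos((l\pm1)h).$$

**Lemma 4.** We have $T_0\equiv\cos h$ and $\tau:=\min_l\min_{|t|\le mb}T_l(t)>0$. If $|t|\le mb$ and $|t-lb|\ge b$, then

$$T_{l'}(t)\le\cos h\;T_l(t)$$

for some $l'\in\{l-1,l+1\}$ with $|l'|\le m$.

*Proof.* Each $T_l$ is a secant of $\cos(ht/b)$, which is concave on $|t|\le(m+1)b$ and positive in the interior. This gives positivity. Take $l'$ on the side of $l$ where $t/b$ lies. The affine function $T_{l'}-\cos h\,T_l$ vanishes at $l'b$ and equals $\sin^2h\,\cos(lh)>0$ at $lb$. It is therefore nonpositive at $t$. ∎

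**Definition 3** (Valley). A finite family of affine pieces with maximum $g$ is a *valley of depth $\varepsilon$ and slope $L_0$* if all gradients have norm at most $L_0$ and:

- **(V1)** $g\ge-\varepsilon$ on $Z$, and $g(t,0)\le0$ for $|t|\le\gamma/2$.
- **(V2)** The points of $Z$ where a given piece is active have $t$-coordinates in an interval of length $2b$.
- **(V3)** Any two pieces active at the same point of $Z$ have gradients at least $c$ apart.

A valley can be completed to an admissible function on the whole polytope at a bounded cost in slope.

**Lemma 5.** If there is a valley of depth $0<\varepsilon\le c\rho$ and slope $L_0$, then

$$\Delta_{\rho/2}(\chi,L)\le\varepsilon\gamma/\rho\qquad\text{for all }L\ge L_0+9cD^2/(d\rho).$$

*Proof.* Let $\Gamma=cD^2/d$ and $S=[-\gamma/2+\rho,\gamma/2-\rho]\times\{0\}$, and define

$$U(x)=(L_0+6\Gamma/\rho)\operatorname{dist}(x,S)+\frac cd\big(\|x\|^2-D^2\big).$$

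On $\mathcal X\setminus S$, the gradient of $U$ lies in the shell $L_0+c\le\|a\|\le L_0+8\Gamma/\rho$. Let $\mathcal N$ be a maximal $c$-separated subset of this shell. For $a\in\mathcal N$, let $H_a$ be the affine function with gradient $a$ that supports $U$ on $\mathbb R^n$, say at $x_a$. Strong convexity gives

$$\frac cd\|x-x_a\|^2\le U(x)-H_a(x)\le\frac d{4c}\|a-\nabla U(x)\|^2,$$

where the second inequality is for $x\notin S$. By maximality of $\mathcal N$ and continuity, $H=\max_aH_a$ satisfies $U-cd/4\le H\le U$ on $\mathcal X$. Consequently, within $\mathcal X$, $H_a$ can equal $H$ only in $\mathbb B(x_a,d/2)$.

At a point of $\mathcal X$ at distance $\delta\ge\rho/2$ from $S$, we have

$$g\le L_0\delta,\qquad H\ge L_0\delta+3\Gamma-\Gamma-cd/4\ge L_0\delta+\Gamma.\tag{6}$$

Set $f=\max\{g,H\}+\varepsilon t/\rho$. By (6), the cells coming from $g$ lie within $\rho/2$ of $S$. They therefore lie in $Z$ and have diameter at most $2b+\rho=d$. The gradients in $\mathcal N$ are at least $c$ away from each other and from those of $g$. With (V3) and $\varepsilon/\rho\le c\le\Gamma/\rho$, this shows that $f$ is $(d,c,L)$-admissible.

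At the left end of $S$ we have $f\le\varepsilon(\rho-\gamma/2)/\rho<0$. Wherever (6) applies, $f\ge\Gamma-cD\ge0$. So a minimizer $x^*=(t^*,y^*)$ lies within $\rho/2$ of $S$, and $\mathbb B(x^*,\rho/2)\subseteq Z$.

By (V1), $f(x^*)\ge-\varepsilon+\varepsilon t^*/\rho$, whence $t^*\le-\gamma/2+2\rho$. The right end $\hat x$ of $S$ thus satisfies

$$\|\hat x-x^*\|\ge\gamma-3\rho=\chi,\qquad f(\hat x)-f(x^*)\le\varepsilon+\varepsilon\gamma/\rho\le2\varepsilon\gamma/\rho.$$

Lemma 1 completes the proof. ∎

### C. A Checkerboard Valley in the Plane

**Proposition 1.** For $n=2$ and every integer $N\ge2$, there is a valley of slope $Nc+O(1)$ and depth $\exp(-Nh+O(1))$.

*Proof.* Take the pieces

$$\ell_{k,l}(t,y)=kcy-\varepsilon\cosh(kh)\,T_l(t),\qquad |k|\le N,\quad|l|\le m,\quad k\equiv l\pmod2,\tag{7}$$

where

$$\varepsilon=\frac{3c\rho}{\tau\,\big(\cosh(Nh)-\cosh((N-2)h)\big)}.$$

Since $\varepsilon\cosh(Nh)$ stays between two positive constants, the slope and depth are as stated. Property (V1) follows from $T_l>0$ and $\ell_{0,0}\ge-\varepsilon$.

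On $Z$, a piece with $k=\pm N$ lies strictly below the piece with $k=\pm(N-2)$ and the same $l$. If $|k|<N$ and $|t-lb|\ge b$, take $l'$ from Lemma 4. Since $\cos h\cosh h<1$ for $0<h\le\pi/2$,

$$\tfrac12(\ell_{k-1,l'}+\ell_{k+1,l'})=kcy-\varepsilon\cosh(kh)\cosh h\;T_{l'}(t)>\ell_{k,l}.$$

So an active piece has $|t-lb|<b$, which proves (V2). Two simultaneously active pieces with the same $k$ have indices $l$ of equal parity that differ by less than $2$, so they coincide. This proves (V3). ∎

### D. A Spiral Valley in Three Dimensions

In (7), a gradient step of length $c$ uses up $c$ of the slope budget. With two transverse variables, the gradients can follow tightly wound spirals, along which a step costs only $O(c^2/L)$ at radius comparable to $L$. Neighboring arms are then much closer than $c$, so we must prevent the cells of nearby gradients from touching.

Call $(\nu,M,\sigma)$ *suitable* if $\nu>0$, $M$ is a positive even integer, $\zeta:=1-\cos h\cosh\nu>0$, and

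$$\sigma>\frac{M^2}8+\frac{e^{2\nu}-1}{4\zeta},\tag{8a}$$

$$(e^{2\nu}-1)(e^{\nu(M-2)}-1)>8\zeta.\tag{8b}$$

Let $\beta_m=\min\{1,\sup\nu/(\sigma h^2)\}$, with the supremum over suitable triples. This number depends only on $m$.

**Lemma 6.** We have $\beta_m>0$ for every $m$, and $\beta_m\to1$ as $m\to\infty$.

*Proof.* A suitable triple exists: choose $\nu$ small, then $M$ large, then $\sigma$ large.

Now fix $\delta\in(0,1)$ and an even $M>2+2/\delta^2$. Put $\nu=\delta h$ and let $h\to0$. Then $\zeta\sim(1-\delta^2)h^2/2$, while the left side of (8b) is asymptotic to $2\delta^2(M-2)h^2$. Thus (8b) holds for small $h$. Condition (8a) allows $\sigma\sim\delta/((1-\delta^2)h)$, for which $\nu/(\sigma h^2)\to1-\delta^2$. Since $\delta$ is arbitrary, the claim follows. ∎

Fix a suitable triple and a number $\Omega\ge0$ with

$$(\Omega+e^\nu)\cos h<\Omega+1.\tag{9}$$

Identify $\mathbb R^2$ with $\mathbb C$, so that $p\cdot y=\operatorname{Re}(p\bar y)$. Given integers $V\ge3$ and $N\ge0$ and a scale $\varepsilon>0$, put

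$$\varphi=\frac{2\pi}{MV},\qquad R=\frac c{2\sin(\varphi/2)},\qquad p_{j,k}=R\exp(k\sigma\varphi^2+\mathrm ij\varphi).$$

A *block* consists of the pieces

$$\ell_{j,k,l}(t,y)=p_{j,k}\cdot y-\varepsilon(\Omega+e^{\nu k})\,T_l(t),\tag{10}$$

where

$$j\in\mathbb Z/MV\mathbb Z,\quad0\le k\le N+2,\quad|l|\le m,\quad j\equiv k\pmod M,\quad l\equiv k\pmod2.$$

We call $k$ the *level* and $\varepsilon(\Omega+e^{\nu k})$ the *weight* of the piece. The points $p_{j,k}$ of one level form a regular $V$-gon centered at $0$, with inradius $|p_{j,k}|\cos(M\varphi/2)$.

**Lemma 7.** There is $V_0$, independent of $N$ and $\varepsilon$, such that every block with $V\ge V_0$ has the following properties at each point with $|t|\le mb$.

1. An active piece of level at most $N$ has $|t-lb|<b$.
2. Two distinct active pieces of levels at most $N$ have $y$-gradients at least $c$ apart.

*Proof.* All $o(1)$ terms refer to $V\to\infty$ and depend only on $h,\nu,M,\sigma$. Let $\ell_{j,k,l}$ be active at $(t,y)$ with $k\le N$, and put

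$$p=p_{j,k},\qquad z=\sigma\varphi^2+\mathrm i\varphi,\qquad\xi=\frac{p\bar y}{\varepsilon e^{\nu k}T_l(t)}.$$

Comparison with the best piece of level $k+2$ and index $l$ gives

$$|\xi|\big(e^{2\sigma\varphi^2}\cos(M\varphi/2)-1\big)\le e^{2\nu}-1.$$

The bracket equals $(2\sigma-M^2/8+o(1))\varphi^2$. By (8a), there is a constant $\zeta_1<\zeta$ such that, for large $V$,

$$\varphi^2|\xi|\le2\zeta_1.\tag{11}$$

*Part 1.* Suppose $|t-lb|\ge b$, and take $l'$ from Lemma 4.

Let $k=0$. Since $\sigma>M^2/8$, the polygon of level $1$ has inradius at least $R$ for large $V$. By (9), some piece of level $1$ and index $l'$ then exceeds $\ell_{j,0,l}$, a contradiction.

Let $k\ge1$. The pieces $\ell_{j+1,k+1,l'}$ and $\ell_{j-1,k-1,l'}$ have $y$-gradients $pe^{\pm z}$. Their average exceeds $\ell_{j,k,l}$ by at least

$$\varepsilon e^{\nu k}T_l(t)\,\big(\zeta-|\xi|\,|\cosh z-1|\big).$$

Since $|\cosh z-1|=(\frac12+o(1))\varphi^2$, this is positive by (11), again a contradiction.

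*Part 2.* Let $\ell_{j',k',l'}$ be another active piece, with $k\le k'\le N$. If $j'\ne j$, then

$$|p_{j',k'}-p_{j,k}|\ge2R\sin(\varphi/2)=c.$$

Suppose instead that $j'=j$. Then $k'\equiv k\pmod M$, so $l'\equiv l\pmod2$, and Part 1 forces $l'=l$. Hence $k'\ge k+M$.

Compare the first piece with $\ell_{j+2,k+2,l}$ and the second with $\ell_{j-2,k'-2,l}$. This gives

$$\operatorname{Re}\big((e^{2z}-1)\xi\big)\le e^{2\nu}-1,$$

$$\operatorname{Re}\big((1-e^{-2z})\xi\big)\ge(1-e^{-2\nu})\,e^{(\nu-\sigma\varphi^2)(k'-k)}.$$

For large $V$ we have $\sigma\varphi^2<\nu$, so $k'-k$ may be replaced by $M$. Subtracting yields

$$2|\xi|\,|\cosh2z-1|\ge(e^{2\nu}-1)(e^{\nu(M-2)}-1)-o(1).$$

By (11), the left side is at most $8\zeta_1+o(1)$. This contradicts (8b). ∎

**Proposition 2.** For $n\ge3$, every suitable triple, and all large $L_0$, there is a valley of slope $L_0$ and depth

$$\exp\Big(-(1+o(1))\frac{\nu}{2\sigma}\,\frac{L_0^2}{c^2}\Big)\qquad(L_0\to\infty).$$

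*Proof.* It suffices to treat $n=3$, since further coordinates can be ignored. We stack blocks in thin concentric annuli.

Let block $i$ have $V=i^2$, with corresponding values $\varphi_i$ and $R_i=cMi^2/(2\pi)+o(1)$. Let $N_i$ be the largest integer with

$$R_i\,e^{(N_i+2)\sigma\varphi_i^2}\le R_{i+1}-c.\tag{12}$$

Since $\varphi_i\sim c/R_i$, $R_{i+1}/R_i\to1$ and $R_{i+1}-R_i\to\infty$, we have

$$N_i\sim\frac{R_{i+1}^2-R_i^2}{2\sigma c^2}.\tag{13}$$

Fix $i_0$ such that every $i\ge i_0$ satisfies

$$i^2\ge V_0,\qquad N_i\ge M,\qquad e^{\nu N_i}\ge\Omega+e^\nu,\qquad R_i\cos(M\varphi_i/2)\ge R_i-c.$$

Take the union of the blocks $i_0,\dots,I$, with scales determined by

$$\varepsilon_Ie^{\nu N_I}=1,\qquad\varepsilon_{i+1}(\Omega+e^\nu)=\varepsilon_ie^{\nu N_i}.$$

The numbers $\varepsilon_ie^{\nu N_i}$ are nondecreasing in $i$. So all weights are at most $\Omega+e^{2\nu}$, and the slope is at most $R_{I+1}+O(1)$.

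For large $I$, no piece of block $i$ with level $k>N_i$ is active in $Z$. There are two cases.

- If $i<I$, block $i+1$ has a level, either $0$ or $1$, that uses the same index $l$. Its weight is strictly smaller, and by (12) its polygon contains the $y$-gradient of the given piece. So one of its pieces is strictly larger.
- If $i=I$, compare $\ell_{j,k,l}$ with $\ell_{j,k-M,l}$. Their $y$-gradients differ by $O(1/R_I)$ and their weights by at least $1-e^{-\nu M}$. Since $T_l\ge\tau$ and $|y|\le\rho$, the second piece is strictly larger.

A piece that is active in the union is active in its own block. Lemma 7 therefore gives (V2), and it gives (V3) within each block. Between blocks, (V3) follows from (12).

The pieces of block $i_0$ with $k=l=0$ give (V1) with depth $(\Omega+1)\varepsilon_{i_0}$. By (13),

$$\ln\frac1{\varepsilon_{i_0}}=\nu\sum_{i=i_0}^IN_i-O(I)\sim\frac{\nu R_{I+1}^2}{2\sigma c^2}.$$

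Finally, choose $I$ as large as the slope bound $L_0$ permits. Then $R_{I+1}\sim L_0$. ∎

### E. The Optimal Tolerance

The two directions now combine as follows.

**Theorem 2.** Fix a polytope $\mathcal X\subset\mathbb R^n$ with nonempty interior, and fix $c,d>0$ and $7d\le\chi<D$. Put $K=Ld/(c\chi)$ and $m=\lfloor\chi/d\rfloor+1$. There is $r_0>0$ such that the following hold as $L\to\infty$.

1. If $n=2$ and $0\le r\le r_0$, then
$$\frac\pi2\,\frac\chi{\chi+2d}-o(1)\ \le\ \frac{\ln(1/\Delta_r(\chi,L))}{K}\ \le\ \frac\pi2\,\frac\chi{\chi-5d}+o(1).$$

2. If $n\ge3$ and $0<r\le r_0$, then
$$\beta_m\frac{\pi^2}8\Big(\frac\chi{\chi+2d}\Big)^2-o(1)\ \le\ \frac{\ln(1/\Delta_r(\chi,L))}{K^2}\ \le\ \frac{\pi^2}8\Big(\frac\chi{\chi-5d}\Big)^2+o(1).$$
Here $\beta_m>0$ depends only on $m$ and tends to $1$ as $m\to\infty$.

3. If $n\ge3$ and $r=0$, the bounds in Part 2 hold with the upper bound multiplied by $1+2D/r_{\mathcal X}$.

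*Proof.* Take $r_0=\rho/2$, so that $\Delta_r\le\Delta_{\rho/2}$. For the lower bounds, apply Lemma 5 to the valleys of Propositions 1 and 2 with slope $L-O(1)$, and use (5). For $n\ge3$, also take the supremum over suitable triples and use Lemma 6.

For the upper bounds, Theorem 1 gives $\ln(1/\Delta_r)\le E+O(\ln E)$. If $r>0$, apply it with $x_0=x^*$ and $\kappa=0$. If $r=0$, shrink a largest inscribed ball toward $x^*$ by the factor $d/D$. The resulting ball has radius $r_{\mathcal X}d/D$ and satisfies the hypotheses with $\kappa=D/r_{\mathcal X}$. ∎

In particular, let $n\ge2$, let $c,d,\Delta>0$ be arbitrary, and let $0<\chi<D$. After decreasing $d$ if necessary, Theorem 2 shows that $\Delta_0(\chi,L)<\Delta$ for large $L$. So on every polytope with nonempty interior, the data $(d,c,\Delta)$ alone guarantee no radius below $D$. By Lemma 1, this holds even for convex $F$.

## V. Case Study

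### A. Case 1: A Numerical Counterexample to (1)

Use (7) with $c=1$, $m=2$, $b=1$, $\rho=1/2$ and $N=40$, on

$$\mathcal X=Z=[-2,2]\times[-\tfrac12,\tfrac12].$$

There are $203$ pieces, with $h=\pi/6$, $\tau=\sqrt3/4$ and $\varepsilon<9\cdot10^{-9}$. Let $g$ be their maximum and put $f=g+100\varepsilon t$. By (V2) and (V3), the cells have diameter at most $\sqrt5$ and all gradient jumps are at least $1$.

By (V1), every minimizer of $f$ has $t\le-1.99$, and $f(2,0)\le\min f+401\varepsilon$. Lemma 1 gives a convex $F$ that is minimized at $(2,0)$ and has error $\Delta<2\cdot10^{-6}$. The minimizers are at least $3.99$ apart, while the right side of (1) is below $2.24$.

### B. Case 2: Active Constraints

In the plane, the leading exponent does not depend on the constraints. In three dimensions it does. For $\chi\ge7d$, choose $\rho\in(0,d/2)$ with $\gamma=\chi+3\rho\le m(d-\rho)$, and consider the wedge

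$$\mathcal X_\alpha=\{(t,y):\ |t|\le\gamma/2,\ \ 0\le y_1\le\rho/2,\ \ |y_2|\le\alpha y_1\},\qquad0<\alpha\le1.$$

**Proposition 3.** On $\mathcal X_\alpha$, all limit points of $\alpha K^{-2}\ln(1/\Delta_0(\chi,L))$ as $L\to\infty$ lie between two positive absolute constants. In particular, the linear dependence on $\kappa$ in Theorem 1 has the optimal order.

*Proof.* Every point of $\mathcal X_\alpha$ is within $\rho$ of the center $(t_0,\rho/4,0)$ of an inscribed ball of radius $\alpha\rho/8$. Theorem 1 with $\kappa=8/\alpha$ gives the upper bound.

For the lower bound, take a single block with large $V$. Let $N$ be the largest integer with $e^{(N+2)\sigma\varphi^2}\le1+\alpha$, and let $\varepsilon=e^{-\nu N}$. The argument for block $I$ in Proposition 2 shows that this is a valley $g$ of depth $\varepsilon'=(\Omega+1)\varepsilon$. The piece $\ell_{0,0,0}$ shows moreover that $g-Ry_1\ge-\varepsilon'$.

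On $\mathcal X_\alpha\subset Z$, put $f=g-Ry_1+\varepsilon't/\rho$. Its cells have diameter at most $2b+\rho=d$, and its gradient jumps are at least $c$.

A piece that is active at an interior point maximizes $p\cdot y$ over its polygon, so $|\arg p|\le\alpha+\pi/V$. Since $R\le|p|\le(1+\alpha)R$, it follows that $|p-R|\le2\alpha R+O(1)$. We may therefore choose $V$ so that $f$ is $(d,c,L)$-admissible and $R\sim L/(2\alpha)$.

Every minimizer of $f$ has $t\le-\gamma/2+\rho$. The point $(\gamma/2,0)$ is thus at distance at least $\chi$ from it, and its value is at most $\min f+O(\varepsilon)$. Finally,

$$\ln\frac1\varepsilon\sim\frac\nu\sigma\ln(1+\alpha)\frac{R^2}{c^2}\ge(1-o(1))\,\frac{\ln2}{4\alpha}\,\frac\nu\sigma\,\frac{L^2}{c^2}.$$

Lemma 1, (5) and $\inf_m\beta_m>0$ give the lower bound. ∎

### C. Discussion

- **Convexity modulus.** The function in Lemma 5 is within $\varepsilon$ of an affine function on $S$, from one side, so $h_1(\chi)\le\varepsilon$. Conversely, subtracting a piece active at the midpoint of a segment and applying Lemma 1 gives $h_1(2\chi)\ge2\Delta_0(\chi,2L)$ for every admissible $f$. What fails in [1] is the linear lower estimate of $h_1$. Phu's theorem is unaffected.
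- **Individual approximations.** The lower bounds concern guarantees based on $(d,c,L,\Delta)$. For a particular $f$, Lemma 1 identifies the exact confidence region as a sublevel set, which can be much smaller.

## VI. Conclusions

In two or more variables, small cells and large gradient jumps do not localize the minimizer of a perturbed convex PWA function. A Lipschitz bound restores a guarantee, but the tolerated error is exponentially small in $Ld/(c\chi)$ in the plane and in its square in all higher dimensions. The constants $\pi/2$ and $\pi^2/8$ are optimal as $L\to\infty$ and then $\chi/d\to\infty$, the latter for minimizers away from the boundary.

Three questions remain open: the exact constants at a fixed ratio $\chi/d$, a guarantee for $d<\chi<7d$, and the exact constant for active constraints when $n\ge3$.
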